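\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Clip}{\operatorname{Clip}}

\title{A Short Convergence Proof for Distributed Optimization\\ under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training with local updates is hard to analyze when the gradient noise has only a finite moment of order $\alpha\in(1,2)$. Lee, Zaheer and Li introduced the TailOPT framework for this setting and analyzed its two main instantiations, RMSProp-$TailClip$ and $Bi^2Clip$, separately. We give one proof for both, about a page long. It uses the inequality $\min\{r,r^2\}\le r^\alpha$ to compare a whole communication round with a single step of unclipped SGD. The proof recovers both published rates, and a different schedule improves them to $\mathcal{O}(T^{-(\alpha-1)/\alpha})$. The general RMSProp bound needs one condition on the schedules, which the original proof uses but does not state. We show that the bound is false without it.
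\end{abstract}

\section{Introduction}

Large models are trained on many nodes, which save communication by taking several local steps between synchronizations. An \emph{inner} optimizer makes the local steps, and an \emph{outer} optimizer turns their average into a global update. If the stochastic gradients have infinite variance, the usual second-moment analysis of this scheme is unavailable.

Lee, Zaheer and Li~\cite{LZL} address this with TailOPT, which clips the local gradients and then preconditions or clips the averaged update. Their two main theorems bound $\min_t\E\|\nabla F(x_t)\|^2$ for non-convex $F$. The resulting rates are $T^{-(\alpha-1)/(2\alpha)}$ for RMSProp-$TailClip$ and, in a limit, $T^{-(\alpha-1)/(4\alpha-2)}$ for $Bi^2Clip$. Their proofs bound each step through the clipping threshold, so errors that grow with the threshold must be balanced against errors that shrink with it. The RMSProp proof must also separate a random preconditioner from the noise and then remove it from the gradient norm.

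All of this can be avoided. Clipping, the RMSProp map and the objective each differ from their linearization by an error that is at most quadratic for small inputs and at most linear for large ones. (Clipping from below adds a small constant.) Such an error is bounded by the $\alpha$-th power of the input, whose expectation is finite. A round of TailOPT is therefore a step of plain SGD plus a small error.

This note contains the following.
\begin{itemize}
\item A single self-contained proof for both algorithms (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). Theorems 1 and 2 of~\cite{LZL} follow by comparing exponents, and so does a faster rate.
\item A counterexample showing that a condition implicit in the proof of \cite[Theorem 1]{LZL} must be added to its statement (Proposition~\ref{prop:false}). The published rate is unaffected.
\item Short extensions to outer Adagrad and outer Adam (Theorem~\ref{thm:ext}). Convergence with outer Adam was left open in~\cite{LZL}.
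\end{itemize}

\section{Related Works}

\paragraph{Heavy-Tailed Gradient Noise.}
The closest work is~\cite{LZL}, and we know of no other proof of its bounds. The closest in method is that of Fatkhullin, H\"ubler and Lan~\cite{FHL}. They show that unclipped SGD has rate $T^{-(\alpha-1)/\alpha}$ when the gradient is $(\alpha-1)$-H\"older, so that the Taylor remainder has power $\alpha$. The last step of our proof is this argument with a bias term. H\"older smoothness has since been used for momentum SGD~\cite{YSI} and for Adam with time-varying momentum parameters~\cite{OI}. Our contribution is the reduction of a TailOPT round to that setting.

\paragraph{Clipping and Local Updates.}
The bound $u^{1-\alpha}\E\|g\|^\alpha$ on the bias of clipping at level $u$ appears in Zhang et al.~\cite{Zhang}. It is combined with local updates in~\cite{YQL} and~\cite{LZL}. We keep this estimate and the standard Lipschitz bound on local drift. Unlike~\cite{LZL}, our main proof never uses the boundedness of a clipped gradient.

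\paragraph{Adaptive Optimizers.}
The usual analysis replaces the current preconditioner by a predictable one and obtains descent in a weighted norm~\cite{Reddi,DBBU}. The RMSProp proof in~\cite{LZL} has this form. We use instead the familiar observation that an adaptive method resembles a non-adaptive one when its damping constant dominates the denominator (see, e.g.,~\cite{Choi}). Recent heavy-tailed analyses of Adagrad~\cite{Liu} and Adam~\cite{Jin} concern centralized algorithms, where there is no decaying inner learning rate to produce this effect.

\section{Problem Formulation}

We minimize $F=\sum_{i=1}^N p_iF_i$ on $\R^n$, where $p_i\ge0$, $\sum_ip_i=1$ and the $F_i$ are differentiable. They may be non-convex and may differ across nodes. At local step $k$ of round $t$, node $i$ observes its gradient plus a noise vector $\xi^t_{i,k}$. We write $\E_t$ for expectation given everything before round $t$.

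\begin{assumption}[$L$-smoothness]\label{as:smooth}
For all $i$ and all $x,y$ in a set $\X\subseteq\R^n$,
\[
F_i(y)\le F_i(x)+\langle\nabla F_i(x),y-x\rangle+\tfrac L2\|y-x\|^2,
\qquad \|\nabla F_i(y)-\nabla F_i(x)\|\le L\|y-x\|.
\]
\end{assumption}

\begin{assumption}[Bounded $\alpha$-moment]\label{as:noise}
For some $\alpha\in(1,2)$ and $B<\infty$, all noise vectors satisfy $\E_t\xi^t_{i,k}=0$ and $\E_t\|\xi^t_{i,k}\|^\alpha\le B^\alpha$.
\end{assumption}

\begin{assumption}[Domain]\label{as:domain}
The global iterates and the points where gradients are drawn lie in $\X$. On $\X$ we have $|F|\le G$ and $\|\nabla F_i\|\le G$ for all $i$.
\end{assumption}

These hypotheses add nothing to the setting of~\cite{LZL}. That paper displays the first smoothness inequality and uses both in its proofs. It takes the iterates to lie in a compact set and uses the resulting bounds on $F$ and $\nabla F_i$ \cite[Section 5, Appendices C.3--C.4]{LZL}, which gives Assumption~\ref{as:domain}. We also allow unbounded $\X$, including $\X=\R^n$.

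The symbols $\lesssim$ and $\mathcal{O}$ hide deterministic constants that do not depend on $t$, $T$ or $N$. They may depend on the dimension and on the other fixed parameters of the problem and the algorithm.

\section{The TailOPT Framework}

\paragraph{Clipping.}
Fix a partition of the coordinates into blocks. For $0\le d\le u$ with $u>0$, the map $\Clip(u,d,\cdot)$ leaves zero blocks unchanged and sends every other block $y$ to
\[
\min\{u,\max\{d,\|y\|\}\}\,\frac{y}{\|y\|}.
\]
Singleton blocks give $BiClip$, and a single block with $d=0$ gives $L_2Clip$. These are the two choices of $TailClip$ in~\cite{LZL}. Layer-wise clipping is also covered.

\paragraph{Inner Optimizer.}
In round $t\ge1$, node $i$ starts at $x^t_{i,0}=x_{t-1}$. For $k=0,\dots,K-1$ it computes
\[
g^t_{i,k}=\nabla F_i(x^t_{i,k})+\xi^t_{i,k},\qquad
x^t_{i,k+1}=x^t_{i,k}-\ell_t\Clip(u_t,d_t,g^t_{i,k}).
\]
The inner learning rate $\ell_t$ is written $\eta^t_\ell$ in~\cite{LZL}. The averaged update is $\Delta_t=\sum_ip_i(x^t_{i,K}-x_{t-1})$.

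\paragraph{Outer Optimizer.}
The global step is $x_t=x_{t-1}+\eta_tD_t$, where
\begin{align*}
\text{RMSProp-}TailClip:&\quad D_t=\frac{\Delta_t}{\sqrt{v_t}+\tau},\qquad v_t=\beta v_{t-1}+(1-\beta)\Delta_t^2,\\
Bi^2Clip:&\quad D_t=\Clip(\tilde u_t,\tilde d_t,\Delta_t).
\end{align*}
The RMSProp operations are coordinate-wise, with fixed $\tau>0$, $\beta\in[0,1)$ and $v_0\ge0$. The schedules are deterministic and satisfy
\begin{equation}\label{eq:sched}
\eta_t=\Theta(t^\omega),\quad \ell_t=\Theta(t^\nu),\quad u_t=\Theta(t^\zeta),\quad d_t=\mathcal{O}(t^\gamma),\quad
\tilde u_t=\Theta(t^{\tilde\zeta}),\quad \tilde d_t=\mathcal{O}(t^{\tilde\gamma}).
\end{equation}

\section{Convergence of the TailOPT Framework}

Assumptions~\ref{as:smooth}--\ref{as:domain} and~\eqref{eq:sched} are in force throughout, and the proofs are in Appendix~\ref{app}. For $T\ge2$ put
\[
M_T=\min_{1\le t<T}\E\|\nabla F(x_t)\|^2 .
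\]
A bound on $M_T$ covers both indexings of the minimum used in~\cite{LZL}.

\begin{theorem}\label{thm:main}
For arbitrary real exponents in~\eqref{eq:sched}, both algorithms satisfy $M_T\lesssim T^{-\sigma}$, where
\[
\sigma=\min\bigl\{1+\omega+\nu,\ -(\alpha-1)(\omega+\nu),\ -\nu,\ -\gamma,\ (\alpha-1)\zeta,\ \sigma_{\rm out}\bigr\}
\]
and
\[
\sigma_{\rm out}=\begin{cases}-(\alpha-1)\nu&\text{for RMSProp-}TailClip,\\
\min\{\nu-\tilde\gamma,\ (\alpha-1)(\tilde\zeta-\nu)\}&\text{for }Bi^2Clip.\end{cases}
\]
\end{theorem}

The first two entries of $\sigma$ are those of plain SGD. The others account, in order, for local drift, lower clipping, upper clipping and the outer optimizer. The main results of~\cite{LZL} are consequences.

\begin{corollary}[{\cite[Theorem 1 and Corollary 1]{LZL}}]\label{cor:rms}
Put $\kappa=\nu+\zeta+\frac12$ and
\begin{align*}
\Psi_1&=T^{-\omega+\zeta-\frac12},&\Psi_2&=T^{\omega+2\nu+3\zeta+\frac12},&\Psi_3&=T^{4\zeta+3\nu+\frac12},\\
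\Psi_4&=T^{2\nu+2\zeta+\frac12},&\Psi_5&=T^{\nu+\gamma+\zeta+\frac12},&\Psi_6&=T^{\nu+(2-\alpha)\zeta+\frac12}.
\end{align*}
For all exponents, RMSProp-$TailClip$ satisfies $M_T\lesssim T^{-\kappa}\sum_i\Psi_i$. In particular, $M_T\lesssim\sum_i\Psi_i$ whenever $\kappa\ge0$. The choice $\zeta=\frac1{2\alpha}$, $\nu=-\frac{\alpha+1}{2\alpha}$, $\omega=0$, $\gamma\le-\frac12$ gives $M_T\lesssim T^{-(\alpha-1)/(2\alpha)}$.
\end{corollary}

\begin{corollary}[{\cite[Theorem 2 and Corollary 2]{LZL}}]\label{cor:bi}
For all exponents, $Bi^2Clip$ satisfies
\[
M_T\lesssim T^{-\omega-\nu-1}+T^{\omega+2\tilde\zeta-\nu}+T^{\gamma}+T^{\tilde\gamma-\nu}
+T^{(\alpha-1)(\nu-\tilde\zeta)}+T^{(1-\alpha)\zeta}+T^{\nu+\zeta}.
\]
The choice $\nu=-\frac{\alpha}{4\alpha-2}$, $\zeta=\frac1{4\alpha-2}$, $\omega=-\frac12$, $\gamma,\tilde\gamma\le-\frac12$ gives $M_T\lesssim T^{-(\alpha-1)/(4\alpha-2)}$ for every $\tilde\zeta\ge0$. This is $\mathcal{O}(T^{-1/8})$ when $\alpha\ge\frac32$.
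\end{corollary}

The condition $\kappa\ge0$ is not printed in \cite[Theorem 1]{LZL}, but its proof needs it. The lower bound on the term $E_1$ in \cite[Appendix C.4]{LZL}, which is reused for RMSProp, treats $\sqrt{v_t}+\tau$ as $\mathcal{O}(T^\kappa)$. Since $\tau>0$, this forces $\kappa\ge0$. The schedule recommended there has $\kappa=0$.

The printed conditions are $\zeta>0$, $\gamma<-\frac12$ and $\omega-\zeta-\frac12>0$. The last appears to be a misprint for $\omega-\zeta+\frac12>0$, which is the version used in the proof. Corollary~\ref{cor:rms} needs none of them, and neither version can replace $\kappa\ge0$.

\begin{proposition}\label{prop:false}
For every $\kappa<0$ there is a noiseless instance of RMSProp-$TailClip$ on a compact domain, with $\zeta>0$, $\gamma<-\frac12$ and $\omega-\zeta+\frac12>0$, such that $\sum_i\Psi_i\to0$ but $\|\nabla F(x_t)\|^2\ge\frac14$ for all $t$. If $\kappa<-2$, it also has $\omega-\zeta-\frac12>0$.
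\end{proposition}

Theorem~\ref{thm:main} does not penalize large upper thresholds, so it allows a faster schedule.

\begin{corollary}\label{cor:fast}
Take $\omega=0$, $\nu=-1/\alpha$, $\zeta\ge1/\alpha$, $\tilde\zeta\ge0$ and $\gamma,\tilde\gamma\le-1$. Then both algorithms satisfy $M_T\lesssim T^{-(\alpha-1)/\alpha}$.
\end{corollary}

\paragraph{Discussions.}
The proof of Theorem~\ref{thm:main} uses only lower bounds on $u_t$ and $\tilde u_t$. It remains valid with no upper clipping at all, as long as Assumption~\ref{as:domain} holds. Convergence in expectation in this setting thus comes from the boundedness assumption, and does not by itself explain the empirical benefits of clipping or adaptivity. We do not claim that Corollary~\ref{cor:fast} is optimal. Centralized clipped SGD attains the larger exponent $2(\alpha-1)/(3\alpha-2)$ with high probability~\cite{Nguyen}.

\paragraph{Other Instantiations and Extensions.}
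Adagrad-$TailClip$ replaces the RMSProp recursion by $v_t=v_{t-1}+\Delta_t^2$. Adam-$TailClip$ keeps the RMSProp recursion and uses $D_t=m_t/(\sqrt{v_t}+\tau)$, where $m_t=\beta_1m_{t-1}+(1-\beta_1)\Delta_t$ with fixed $m_0$ and $\beta_1\in[0,1)$.

\begin{theorem}\label{thm:ext}
Let $\sigma$ be as for RMSProp in Theorem~\ref{thm:main}. Then Adagrad-$TailClip$ satisfies $M_T\lesssim T^{\max\{\kappa,0\}-\sigma}$, and Adam-$TailClip$ satisfies $M_T\lesssim T^{-\sigma}$.
\end{theorem}

For $\kappa\ge0$, the comparison that proves Corollary~\ref{cor:rms} turns the first statement into the Adagrad bound $\sum_i\Psi_i$ of \cite[Appendix C.4]{LZL}. For Adam, \cite[Appendix C.6]{LZL} gives an $\mathcal{O}(1)$ bound under merely integrable noise and asks for conditions that ensure convergence. The second statement supplies such conditions.

\section{Conclusion}

A round of TailOPT differs from a step of SGD by an error that the $\alpha$-th moment controls directly. This yields one short proof for both main algorithms, with a better rate. The argument depends on Assumption~\ref{as:domain}, and we have not addressed what happens without it.

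\appendix
\section{Convergence of TailOPT}\label{app}

\subsection{Convergence of RMSProp-$TailClip$ and $Bi^2Clip$}\label{app:main}

We first linearize the three nonlinear maps in the problem.

\begin{lemma}\label{lem}
\leavevmode
\begin{enumerate}
\item[(a)] $\|\Clip(u,d,y)\|\lesssim d+\|y\|$ and $\|\Clip(u,d,y)-y\|\lesssim d+u^{1-\alpha}\|y\|^\alpha$ for $y\in\R^n$.
\item[(b)] $\bigl|\frac{y}{a+\tau}-\frac y\tau\bigr|\le\tau^{-\alpha}\max\{|y|,a\}^\alpha$ for $y\in\R$, $a\ge0$ and $\tau>0$.
\item[(c)] $F(y)-F(x)-\langle\nabla F(x),y-x\rangle\lesssim\|y-x\|^\alpha$ for $x,y\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each part follows from $\min\{r,r^2\}\le r^\alpha$ for $r\ge0$.

(a) It suffices to treat one block. Its clipped length is at most $d+\|y\|$. With $r=\|y\|/u$, it moves by at most $d+u\max\{r-1,0\}\le d+u\min\{r,r^2\}$.

(b) With $r=\max\{|y|,a\}/\tau$, the left side is $\frac{|y|}{\tau}\cdot\frac a{a+\tau}\le r\min\{1,r\}$.

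(c) With $r=\|y-x\|$, the left side is at most $Lr^2/2$. For $r\ge1$ it is also at most $2G+Gr\le3Gr$.
\end{proof}

For a random vector $Y$ and $q\in\{1,\alpha\}$, write $Y=\mathcal{O}_q(a)$ if $(\E\|Y\|^q)^{1/q}\lesssim a$. Such bounds add by the triangle inequality in $L^q$. If $Y=\mathcal{O}_\alpha(a)$, then $Y=\mathcal{O}_1(a)$ and $\|Y\|^\alpha=\mathcal{O}_1(a^\alpha)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $M_T\le G^2$, we may assume $\sigma>0$. Put $\varepsilon_t=t^{-\sigma}\le1$. By the definition of $\sigma$, each of $\ell_t$, $d_t$, $u_t^{1-\alpha}$ and $(\eta_t\ell_t)^{\alpha-1}$ is $\mathcal{O}(\varepsilon_t)$. We compare round $t$ with an SGD step along
\[
\bar g_t=\nabla F(x_{t-1})+\frac1K\sum_{i,k}p_i\xi^t_{i,k},\qquad\text{which satisfies}\quad\E_t\bar g_t=\nabla F(x_{t-1}).
\]

\emph{Inner optimizer.} Each $g^t_{i,k}$ is $\mathcal{O}_\alpha(1)$ by Assumptions~\ref{as:noise} and~\ref{as:domain}, and by (a) so is its clipped version. Hence $x^t_{i,k}-x_{t-1}=\mathcal{O}_\alpha(\ell_t)$ for $0\le k\le K$. Part (a) and the Lipschitz bound on $\nabla F_i$ now give
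\[
\Clip(u_t,d_t,g^t_{i,k})=\nabla F_i(x_{t-1})+\xi^t_{i,k}+\mathcal{O}_1(d_t+u_t^{1-\alpha}+\ell_t).
\]
Summing over $k$ and averaging over $i$, we obtain
\begin{equation}\label{eq:inner}
\Delta_t=\mathcal{O}_\alpha(\ell_t),\qquad \Delta_t=-K\ell_t\bar g_t+\mathcal{O}_1(\ell_t\varepsilon_t).
\end{equation}

\emph{Outer optimizer.} With $c=1$ for $Bi^2Clip$ and $c=1/\tau$ for RMSProp, we claim that
\begin{equation}\label{eq:outer}
D_t=\mathcal{O}_\alpha(\ell_t),\qquad D_t=c\,\Delta_t+\mathcal{O}_1(\ell_t\varepsilon_t).
\end{equation}
For $Bi^2Clip$ this is (a), because $\sigma\le\sigma_{\rm out}$ gives $\tilde d_t+\tilde u_t^{1-\alpha}\ell_t^\alpha\lesssim\ell_t\varepsilon_t$. For RMSProp, the first claim holds because $\|D_t\|\le\|\Delta_t\|/\tau$. Moreover, coordinate-wise,
\begin{equation}\label{eq:v}
\sqrt{v_t}\le\beta^{t/2}\sqrt{v_0}+\sum_{j=0}^{t-1}\beta^{j/2}|\Delta_{t-j}|=\mathcal{O}_\alpha(\ell_t),
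\end{equation}
since $t/(t-j)\le j+1$ gives $\ell_{t-j}\lesssim(j+1)^{|\nu|}\ell_t$, and $\sum_j\beta^{j/2}(j+1)^{|\nu|}<\infty$. Applying (b) in each coordinate yields $D_t=\Delta_t/\tau+\mathcal{O}_1(\ell_t^\alpha)$, and $\sigma\le\sigma_{\rm out}$ gives $\ell_t^\alpha\lesssim\ell_t\varepsilon_t$.

\emph{Descent.} Put $s_t=cK\eta_t\ell_t$. By~\eqref{eq:inner} and~\eqref{eq:outer}, the step $x_t-x_{t-1}$ is $\mathcal{O}_\alpha(s_t)$ and equals $-s_t\bar g_t+\mathcal{O}_1(s_t\varepsilon_t)$. Insert this in (c) and take expectations. Since $\|\nabla F\|\le G$ and $s_t^\alpha\lesssim s_t\varepsilon_t$,
\begin{equation}\label{eq:descent}
s_t\,\E\|\nabla F(x_{t-1})\|^2\le\E F(x_{t-1})-\E F(x_t)+\mathcal{O}(s_t\varepsilon_t).
\end{equation}
Sum over $T/2<t\le T$. On this range $\varepsilon_t\lesssim T^{-\sigma}$ and $\sum_ts_t=\Theta(T^{1+\omega+\nu})$, while the values of $F$ telescope to at most $2G$. Therefore $M_T\lesssim T^{-(1+\omega+\nu)}+T^{-\sigma}\lesssim T^{-\sigma}$.
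\end{proof}

\subsection{Recovering the Published Bounds}

\begin{proof}[Proof of Corollaries~\ref{cor:rms}--\ref{cor:fast}]
The three explicit rates follow by substituting the schedules into $\sigma$. For the two general bounds, let $T^{-\rho}$ be the largest term on the right. If $\rho\le0$, use $M_T\le G^2$. If $\rho>0$, it suffices to check that $\sigma\ge\rho$.

For the bound $T^{-\kappa}\sum_i\Psi_i$ of Corollary~\ref{cor:rms},
\[
\rho=\min\{1+\omega+\nu,\ -\omega-\nu-2\zeta,\ -2\nu-3\zeta,\ -\nu-\zeta,\ -\gamma,\ (\alpha-1)\zeta\}.
\]
From $\rho>0$ we get $\zeta>0$, $-\nu>\zeta$ and $-(\omega+\nu)>\zeta$. The entries of $\sigma$ missing from this list are $-\nu$, $-(\alpha-1)\nu$ and $-(\alpha-1)(\omega+\nu)$. Each therefore exceeds $(\alpha-1)\zeta\ge\rho$.

For Corollary~\ref{cor:bi},
\[
\rho=\min\{1+\omega+\nu,\ \nu-\omega-2\tilde\zeta,\ -\gamma,\ \nu-\tilde\gamma,\ (\alpha-1)(\tilde\zeta-\nu),\ (\alpha-1)\zeta,\ -\nu-\zeta\}.
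\]
From $\rho>0$ we get $\zeta>0$ and $\tilde\zeta>\nu$. The missing entries are $-\nu$ and $-(\alpha-1)(\omega+\nu)$. Both exceed $\rho$, because $-\nu>-\nu-\zeta$ and
\[
-(\omega+\nu)=(\nu-\omega-2\tilde\zeta)+2(\tilde\zeta-\nu)>\tilde\zeta-\nu.\qedhere
\]
\end{proof}

This completes the proof of the main results. Nothing above depends on the remaining subsections.

\subsection{Necessity of the Condition $\kappa\ge0$}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $n=N=K=\tau=1$, $F(x)=x^2/2$, $\X=[-1,1]$, $x_0=1$ and no noise. Let
\[
u_t=t^{1/4},\qquad d_t=t^{-1},\qquad \ell_t=t^{\kappa-3/4},\qquad \eta_t=c_0\,t^{-1/4-\kappa/2},
\]
with $c_0>0$ so small that $\sum_t\eta_t\ell_t=c_0\sum_tt^{-1+\kappa/2}\le\frac12$. Then $\nu+\zeta+\frac12=\kappa$ and $\omega-\zeta+\frac12=-\kappa/2$, so the stated conditions hold.

If $x_{t-1}\in[\frac12,1]$, the clipped gradient lies in $(0,1]$, so $0\le x_{t-1}-x_t\le\eta_t\ell_t$. By induction, $x_t\in[\frac12,1]$ for all $t$, and the local iterates lie in $\X$. Yet the exponents of $\Psi_1,\dots,\Psi_6$ are
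\[
\tfrac\kappa2,\quad \tfrac{3\kappa-1}2,\quad 3\kappa-\tfrac34,\quad 2\kappa-\tfrac12,\quad \kappa-1,\quad \kappa-\tfrac{\alpha-1}4,
\]
and all of them are negative.
\end{proof}

\subsection{Convergence of Adagrad-$TailClip$}

\begin{proof}[Proof of Theorem~\ref{thm:ext} for Adagrad]
Again assume $\sigma>0$, so that $\zeta>0$. The derivation of~\eqref{eq:inner} does not involve the outer optimizer, and it holds with $\E_t$ in place of $\E$. Apply (b) coordinate-wise, with $\sqrt{v_{t-1}}+\tau$ in place of $\tau$ and with $a=\sqrt{v_t}-\sqrt{v_{t-1}}\in[0,|\Delta_t|]$. This gives
\[
\Bigl\|D_t-\frac{\Delta_t}{\sqrt{v_{t-1}}+\tau}\Bigr\|\lesssim\|\Delta_t\|^\alpha .
\]
Put $w_t=\tau+\|\sqrt{v_t}\|$. The denominator above is known before round $t$, and its coordinates lie in $[\tau,w_{t-1}]$. Hence (c), \eqref{eq:inner} and $\|D_t\|\le\|\Delta_t\|/\tau$ yield
\[
K\eta_t\ell_t\|\nabla F(x_{t-1})\|^2\le w_{t-1}\bigl(F(x_{t-1})-\E_tF(x_t)+\mathcal{O}(\eta_t\ell_t\varepsilon_t)\bigr).
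\]
Since $w_t$ is nondecreasing and $|F|\le G$, summation by parts gives
\[
\sum_{T/2<t\le T}w_{t-1}\bigl(F(x_{t-1})-F(x_t)\bigr)\le2Gw_T.
\]
This device is standard for bounded objectives; see, e.g., \cite[Lemma G.3]{DYL}. Taking expectations, we get $M_T\lesssim T^{-\sigma}\,\E w_T$.

Finally, clipping gives $\|\Delta_t\|\lesssim\ell_tu_t$, so
$\E\|\Delta_t\|^2\lesssim(\ell_tu_t)^{2-\alpha}\ell_t^\alpha\lesssim t^{2\kappa-1-\alpha\zeta}$.
Since $\zeta>0$,
\[
(\E w_T)^2\lesssim1+\sum_{t\le T}\E\|\Delta_t\|^2\lesssim T^{2\max\{\kappa,0\}}.\qedhere
\]
\end{proof}

\subsection{Convergence of Adam-$TailClip$}

\begin{proof}[Proof of Theorem~\ref{thm:ext} for Adam]
Assume $\sigma>0$. Both \eqref{eq:inner} and \eqref{eq:v} still hold, and the geometric summation in~\eqref{eq:v} also gives $m_t=\mathcal{O}_\alpha(\ell_t)$. We have $\|D_t\|\le\|m_t\|/\tau$, and (b) gives $D_t=m_t/\tau+\mathcal{O}_1(\ell_t\varepsilon_t)$. With $a_t=\E\langle\nabla F(x_{t-1}),m_t\rangle$, part (c) yields
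\begin{equation}\label{eq:adam1}
\E F(x_t)-\E F(x_{t-1})\le\eta_ta_t/\tau+\mathcal{O}(\eta_t\ell_t\varepsilon_t).
\end{equation}
Since $\nabla F$ is bounded and Lipschitz on $\X$, for $t\ge2$ we have
\[
\|\nabla F(x_{t-1})-\nabla F(x_{t-2})\|\lesssim\|x_{t-1}-x_{t-2}\|^{\alpha-1}\lesssim(\eta_{t-1}\|m_{t-1}\|)^{\alpha-1}.
\]
Thus $\E\langle\nabla F(x_{t-1}),m_{t-1}\rangle\le a_{t-1}+\mathcal{O}(\eta_{t-1}^{\alpha-1}\ell_{t-1}^\alpha)$, and the error term is $\mathcal{O}(\ell_t\varepsilon_t)$. The recursion for $m_t$ and~\eqref{eq:inner} now give
\begin{equation}\label{eq:adam2}
a_t\le\beta_1a_{t-1}-(1-\beta_1)K\ell_t\,\E\|\nabla F(x_{t-1})\|^2+\mathcal{O}(\ell_t\varepsilon_t).
\end{equation}
Drop the gradient term and unroll this recursion. Since $\ell_t\varepsilon_t=\Theta(t^{\nu-\sigma})$, geometric summation as in~\eqref{eq:v} shows that $a_t\le C\ell_t\varepsilon_t$ for a constant $C$. Use this bound for $a_{t-1}$ in~\eqref{eq:adam2}, and substitute the result in~\eqref{eq:adam1}. We obtain~\eqref{eq:descent} for $t\ge2$, with $s_t=(1-\beta_1)K\eta_t\ell_t/\tau$. Summing over $T/2<t\le T$ gives $M_T\lesssim T^{-\sigma}$ as before.
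\end{proof}

\end{document}
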